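# Product Approximation of Log-Concave Densities in Relative (α, β)-Entropy: Uniqueness beyond the Convex Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reverse projection of a density on all product densities underlies Rényi measures of dependence and mean-field approximation. For the relative (α, β)-entropy with k factors, β > 0 and k(α − β) > α, this problem is non-convex and can have several solutions. We show that log-concavity restores uniqueness in two settings. First, let α/β ≥ 2 be an integer, which covers the Hellinger distance and the Rényi divergences of orders 1/3, 1/4, and so on. Then every log-concave density has a log-concave projection, and the projection is unique if the density is strictly log-concave. If the density is also positive with a Lipschitz score, the projection is the only stationary point, and coordinatewise minimization converges to it from every start. The underlying theorem on multilinear forms is a log-concave counterpart, for integer conjugate exponents, of Lieb's theorem on Gaussian kernels. Second, let 0 < β < α be arbitrary, and let the log-density be smooth and strongly concave with bounded derivatives of every order at least two. Then exactly one stationary point has log-concave factors. It is optimal among log-concave products, and among all products once α/β is at least the condition number.

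**Keywords:** relative (α, β)-entropy; reverse projection; log-concavity; mean-field approximation; Rényi divergence; hypercontractivity

## 1. Introduction

Minimum divergence inference replaces a distribution by the closest member of a model. When the model is misspecified, the method has a well-defined target only if this member is unique. For densities $p,f$ and $0<\beta<\alpha$, the relative $(\alpha,\beta)$-entropy of Ghosh and Basu [1], also called the logarithmic super divergence [2], is

$$\mathcal{RE}_{\alpha,\beta}(p,f)=-\frac{\alpha}{\beta(\alpha-\beta)}\log\frac{\int p^\beta f^{\alpha-\beta}}{\|p\|_\alpha^\beta\,\|f\|_\alpha^{\alpha-\beta}},\qquad \|p\|_\alpha=\Big(\int p^\alpha\Big)^{1/\alpha}. \tag{1}$$

It is a multiple of the Rényi divergence at $\alpha=1$ and equals the relative $\alpha$-entropy [3] at $\beta=1$. The estimators found to be robust in [1] all lie in the range $0<\beta<\alpha$.

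A minimizer of (1) over $f$ in a model $\mathcal F$ is called a reverse projection. Theorem 7 of [1] gives its uniqueness when $\{f^{\alpha-\beta}:f\in\mathcal F\}$ is closed and convex. This excludes the model of independence, even after rescaling, since a sum of two products is rarely a product. That model is the subject of this paper. It defines the dependence measures of Lapidoth and Pfister [4], governs the error exponents of independence tests [5], and is the mean-field family of approximate Bayesian inference [6].

With $k$ independent blocks, the problem amounts to computing the norm of a nonnegative $k$-linear form. For $k(\alpha-\beta)\le\alpha$ it can be written as a concave maximization. On finite spaces this is the range of nonlinear Perron–Frobenius theory [7,8]. Beyond this range uniqueness can fail; see [4] and Example 1. The classical positive result there is Lieb's theorem [9] that nondegenerate Gaussian kernels have a unique maximizer, which is Gaussian. Its proof uses the rotation invariance of two Gaussian copies.

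Log-concavity has been exploited in two neighboring problems. For the reversed Kullback–Leibler divergence, which is the limit $\alpha=1$, $\beta\to0$ of (1), the mean-field objective is displacement convex. This gives uniqueness [10] and convergence of coordinate ascent [11]. For finite-dimensional models, the (B)-theorem and its extensions [12–14] give concavity of overlaps with Gaussian or radial profiles, and symmetry gives recovery guarantees in location–scale families [15]. None of these results treats (1) over the infinite-dimensional family of products.

Our contributions are as follows.

1. For an integer $\alpha/\beta\ge2$, every log-concave density has a log-concave projection on the family of all products. Strict log-concavity makes the projection unique. A positive density with a Lipschitz score then has no other stationary point (Theorem 1). The dependence between blocks may be arbitrarily strong.
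2. The same conclusions hold for multilinear forms with log-concave kernels and integer conjugate exponents (Theorem 3). This includes the $L_2\to L_4$ norm of an integral operator and the best rank-one approximation in $L_2$.
3. For every real $\alpha/\beta>1$, under smoothness and strong log-concavity, the projection on log-concave products is unique. It is also optimal among all products when $\alpha/\beta$ is at least the condition number (Theorem 2).
4. Under these uniqueness conditions, plug-in estimators are consistent. For integer ratios and strongly log-concave densities with a Lipschitz score, we obtain a dimension-free stability bound (Section 5).

For integer ratios we read a stationary point as a Gibbs measure on a regular tree. Such Markov fields are classical [16], and Galanis, Štefankovič and Vigoda [17] linked them to induced matrix norms. Lacker and Zhang [18] studied the corresponding diffusions and fixed-point equation for scalar pair interactions, including conditions for uniqueness. We compare two such fields by the synchronous coupling that Funaki and Spohn [19] used for convex lattice models. For real ratios we prove a variance inequality for marginals. Its proof uses the $L_2$ method as in [12], and a local form of Prékopa's theorem in the spirit of Ball, Barthe and Naor [20].

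## 2. The Reverse Projection on Product Densities

### 2.1. Definitions and Main Results

Write $\mathbb R^d=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_k}$ with $k\ge2$, and let $x_{-i}$ denote the blocks of $x$ other than $x_i$. Let $\mathcal P$ be the set of products $f=\prod_i f_i(x_i)$ of Lebesgue densities $f_i\in L_\alpha$. Let $\mathcal P_{lc}$ be the subset with log-concave factors. A log-concave function is *strictly* log-concave if its logarithm is strictly concave on the interior of its support. The support may be bounded.

Minimizing (1) over $f_i$ with the other factors fixed gives

$$f_i(x_i)^\beta\ \propto\ \int p(x)^\beta\prod_{j\ne i}f_j(x_j)^{\alpha-\beta}\,dx_{-i}. \tag{2}$$

We call (2), for $i=1,\dots,k$, the *estimating equations*. A *sweep* updates $f_1,\dots,f_k$ in turn by (2). Put $m=\alpha/\beta$.

**Theorem 1** (Integer Ratios)**.** *Let $m\ge2$ be an integer and let $p$ be a log-concave density.*

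(i) *The minimum of $\mathcal{RE}_{\alpha,\beta}(p,\cdot)$ over $\mathcal P$ is attained in $\mathcal P_{lc}$.*

(ii) *If $p$ is strictly log-concave, the minimizer over $\mathcal P$ is unique.*

(iii) *If, in addition, $p>0$ and $\nabla\log p$ is Lipschitz, the minimizer is the only solution of (2) in $\mathcal P$. The sweeps converge to it in $L_1$ from every start in $\mathcal P$.*

For real ratios we use the following condition.

**(A)** The function $-\log p$ is $C^\infty$, its derivatives of every order at least two are bounded, and $\lambda I\le -D^2\log p\le LI$ with $\lambda>0$.

**Theorem 2** (Real Ratios)**.** *Let $0<\beta<\alpha$ and let $p$ satisfy (A).*

(i) *The equations (2) have exactly one solution $f^*$ in $\mathcal P_{lc}$. It is the unique minimizer of $\mathcal{RE}_{\alpha,\beta}(p,\cdot)$ over $\mathcal P_{lc}$. The sweeps converge to it in $L_1$ from every start in $\mathcal P_{lc}$.*

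(ii) *If $1-m/\lceil m\rceil<\lambda/L$, and in particular if $m\ge L/\lambda$, then $f^*$ is the unique minimizer over $\mathcal P$.*

### 2.2. Relation with Multilinear Forms

It is convenient to allow one exponent per block. Fix $m_i>1$ and put $\tau_i=1-1/m_i$ and $r_i=1/\tau_i$. A kernel $g$ is *admissible* if $\int g>0$ and $0\le g\le C\exp(-2c\sum_i|x_i|)$ for some $c,C>0$. Every log-concave function with a finite positive integral is admissible.

Let $\mathbb S$ be the set of tuples $u=(u_1,\dots,u_k)$ with $u_i\ge0$ and $\|u_i\|_{r_i}=1$, in the norm topology. Let $\mathbb L\subset\mathbb S$ consist of the log-concave tuples. Define

$$Q_g(u)=\int g\prod_iu_i\,dx,\qquad \Lambda(g)=\sup_{\mathbb S}Q_g,\qquad G_iu=\int g\prod_{j\ne i}u_j\,dx_{-i}.$$

We write $Q$ for $Q_g$ when the kernel is clear. If $Q(u)>0$, Hölder's inequality shows that the unique best choice of $u_i$ is $(G_iu/\|G_iu\|_{m_i})^{m_i-1}$. Let $\Psi$ perform these $k$ updates in turn. We call $u$ *stationary* if $Q(u)>0$ and no update changes it.

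To each $u$ with $Q(u)>0$ we attach its *law*, the density $\nu=g\prod_iu_i/Q(u)$. The marginals of $\nu$ are $\nu_i=u_iG_iu/Q(u)$. At a stationary point, therefore,

$$\nu_i=u_i^{r_i},\qquad \nu\ \propto\ g\prod_i\nu_i^{\tau_i}. \tag{3}$$

Conversely, a positive density satisfying the second relation gives the stationary point $u_i=\nu_i^{\tau_i}$.

**Lemma 1.** *Let $g$ be admissible.*

(a) *$Q$ is weakly sequentially continuous on the product of the unit balls. If $g_n\to g$ a.e. under a common exponential envelope, then $Q_{g_n}\to Q_g$ uniformly on $\mathbb S$.*

(b) *On $\{Q>0\}$ the map $\Psi$ is continuous and $Q(\Psi u)\ge Q(u)$, with equality only at stationary points. For $a>0$, the set $\Psi(\{Q\ge a\})$ is relatively compact. Its members satisfy $u_i\le C'e^{-c'|x_i|}$, with constants depending only on $a$, the envelope, the exponents and the dimensions.*

(c) *Maximizers exist and are stationary. Every orbit of $\Psi$ in $\{Q>0\}$ is relatively compact, and its limit points are stationary.*

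(d) *$\mathbb L$ is closed. If $g$ is log-concave, then $\Psi$ preserves $\mathbb L\cap\{Q>0\}$, and $\mathbb L$ contains a stationary point.*

**Proof.** Let $M=\max_i m_i$ and $\rho=\exp(-c\sum_i|x_i|)$. The conjugate exponent of $M$ is at most each $r_i$. Hölder's inequality therefore gives
$$|Q_h(u)|\le C\|h/\rho\|_M\prod_i\|u_i\|_{r_i}$$
for any kernel $h$. This proves the second claim in (a).

If the kernel is a finite sum of products of functions in $C_c$, then $G_i$ takes weakly convergent tuples to norm convergent sequences in $L_{m_i}$. Such kernels are dense in the norm $\|h/\rho\|_M$, so by duality the same holds for $g$. This proves the rest of (a), and shows that $G_i(\mathbb S)$ is relatively compact.

During a sweep started in $\{Q\ge a\}$ we have $\|G_iu\|_{m_i}\ge a$ and $G_iu\le Ce^{-2c|x_i|}$. Together with the equality case of Hölder's inequality, this gives (b). Part (c) follows from (b), since $Q$ increases to a limit along each orbit.

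An a.e. limit of log-concave functions is log-concave. By Prékopa's theorem [21], marginals of log-concave functions are log-concave. Applying (c) to a Gaussian starting point completes (d). □

To return to (1), take $m_i=m$ for all $i$ and write $\tau,r$ for the common exponents. Put

$$g=p^\beta,\qquad u_i=(f_i/\|f_i\|_\alpha)^{\alpha-\beta}. \tag{4}$$

Then (1) is a strictly decreasing function of $Q(u)$, the equations (2) express stationarity, and a sweep is $\Psi$. By the exponential bound in Lemma 1(b), every image under $\Psi$ comes from a member of $\mathcal P$. The same bound turns convergence of an orbit in $\mathbb S$ into $L_1$ convergence of the densities.

**Example 1** (A Normal Mixture)**.** Let $d_i=1$ and $k\tau>1$, that is, $k(\alpha-\beta)>\alpha$. With $\phi$ the standard normal density, take
$$p=\tfrac12\prod_i\phi(x_i-R)+\tfrac12\prod_i\phi(x_i+R).$$
A unique projection would have even factors. Put $A=\|\phi^\beta\|_m$. As $R\to\infty$, uniformly over even $u_i$ of unit norm,
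$$\int\phi(x\mp R)^\beta u_i(x)\,dx\le\tfrac12\|\phi(\cdot-R)^\beta+\phi(\cdot+R)^\beta\|_m=2^{-\tau}A+o(1).$$
Since $(s+t)^\beta$ and $s^\beta+t^\beta$ differ by $o(1)$ in $L_m$ for the two separated components, even tuples give $2^\beta Q\le2^{1-k\tau}A^k+o(1)$. Fitting one component gives $2^\beta Q\ge A^k$. The projection is therefore not unique for large $R$.

## 3. Integer Ratios

Throughout this section the $m_i\ge2$ are integers.

### 3.1. A Coupling Inequality

The main step compares two stationary points. It requires no convexity.

**Proposition 1.** *Let $e^{-V}$ and $e^{-\widetilde V}$ be admissible, where $V$ and $\widetilde V$ have Lipschitz gradients on $\mathbb R^d$. Let $\nu$ and $\widetilde\nu$ be the laws of stationary points for these two kernels. Then*

$$\inf\ E\big\langle\nabla V(X)-\nabla\widetilde V(\widetilde X),\,X-\widetilde X\big\rangle\le0, \tag{5}$$

*where the infimum is over all couplings of $X\sim\nu$ and $\widetilde X\sim\widetilde\nu$.*

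**Proof.** Both laws are positive. They have exponential tails by Lemma 1(b).

*Step 1: a random field.* Consider the infinite bipartite tree whose nodes are *factors* $a$ and *variables* $v$. Each variable has a type $i(v)\in\{1,\dots,k\}$. Each factor has one neighbor of each type, and each variable of type $i$ has $m_i$ neighbors. The type-preserving automorphisms act transitively on factors. A variable carries a value $x_v\in\mathbb R^{d_{i(v)}}$, and $x_a\in\mathbb R^d$ lists the values adjacent to $a$.

Let $A$ be a finite set of factors that is connected through shared variables. Let $n_v$ be the number of its members adjacent to $v$. On the variables with $n_v\ge1$, define

$$\pi_A(x)=\prod_{a\in A}\nu(x_a)\prod_v\nu_{i(v)}(x_v)^{1-n_v}.$$

Attaching a factor $a$ at $v$ multiplies this by the conditional density $\nu(x_a)/\nu_{i(v)}(x_v)$. The $\pi_A$ are therefore consistent probability densities. They define an automorphism-invariant random field $\mathbf X$ with $X_a\sim\nu$ for every $a$.

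Now substitute (3) in $\pi_A$. If all $m_i$ neighbors of a variable $v$ of type $i$ lie in $A$, the total exponent of $\nu_i(x_v)$ is

$$m_i\tau_i+1-m_i=0. \tag{6}$$

Let $S$ be a finite set of variables. For every sufficiently large $A$, the conditional density of $X_S$ under $\pi_A$ is consequently proportional to

$$\exp\Big(-\sum_{a\text{ adjacent to }S}V(x_a)\Big). \tag{7}$$

Hence (7) is also the conditional density of $X_S$ given all other variables.

*Step 2: dynamics preserving the field.* Take independent Brownian motions $B_v$, independent of $\mathbf X$, and put
$$b_v(x)=-\sum_{a\sim v}\nabla_{i(v)}V(x_a).$$
For finite $S$, let $\mathbf X^S(t)$ start from $\mathbf X$, stay frozen outside $S$, and solve

$$dX_v=b_v(\mathbf X)\,dt+\sqrt2\,dB_v \tag{8}$$

for $v\in S$. Given the frozen variables, this is a finite-dimensional Langevin diffusion with Lipschitz drift and invariant density (7). Thus $\mathbf X^S(t)$ has the law of $\mathbf X$ for each $t$. In particular, $\|X_v^S(t)\|_{L_2}\le C_0$ uniformly in $v$, $S$ and $t$.

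Give two variables distance one if they share a factor. Each $b_v$ is uniformly Lipschitz and depends on boundedly many variables, all within distance one of $v$. Subtract the integral equations for two sets $S,S'$ and use induction on $n$. This gives a constant $C_1$ such that

$$\|X_v^S(t)-X_v^{S'}(t)\|_{L_2}\le2C_0(C_1t)^n/n!$$

whenever $S$ and $S'$ contain the ball of radius $n$ about $v$.

As $S$ exhausts the variables, $X_v^S(t)$ therefore converges in $L_2$, locally uniformly in $t$. The limit $\mathbf X(t)$ does not depend on the exhaustion. It is $L_2$-continuous, solves (8) for every $v$, and has the law of $\mathbf X$ at each time.

*Step 3: coupling.* Construct $\widetilde{\mathbf X}(t)$ from $\widetilde V$ and $\widetilde\nu$, with an independent initial field and the same Brownian motions. The construction commutes with automorphisms. Hence the law $\gamma_t$ of $(X_a(t),\widetilde X_a(t))$ does not depend on $a$. It is a coupling of $\nu$ and $\widetilde\nu$.

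Let $Z_v=X_v-\widetilde X_v$, let $v_1,\dots,v_k$ be the neighbors of one factor, and put
$$\Phi(t)=\sum_i\frac1{2m_i}E|Z_{v_i}(t)|^2.$$
The noise cancels in $Z_v$, so

$$\begin{aligned}\Phi'(t)&=-\sum_i\frac1{m_i}\sum_{a\sim v_i}E\big\langle\nabla_iV(X_a)-\nabla_i\widetilde V(\widetilde X_a),\,Z_{v_i}\big\rangle\\&=-\int\big\langle\nabla V(x)-\nabla\widetilde V(\tilde x),\,x-\tilde x\big\rangle\,d\gamma_t.\end{aligned}$$

The second equality holds because the $m_i$ terms of each inner sum are equal. If the infimum in (5) were positive, $\Phi$ would eventually become negative. □

### 3.2. Log-Concave Kernels

**Theorem 3.** *Let the $m_i\ge2$ be integers, and let $g=e^{-V}$ be log-concave with $0<\int g<\infty$.*

(i) *$Q$ has a maximizer over $\mathbb S$ that belongs to $\mathbb L$.*

(ii) *If $g$ is strictly log-concave, the maximizer is unique.*

(iii) *If $V$ is strictly convex with a Lipschitz gradient on $\mathbb R^d$, there is exactly one stationary point, and every orbit of $\Psi$ converges to it.*

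**Proof of Part (iii).** Apply Proposition 1 to two stationary points with $\widetilde V=V$. The integrand in (5) is continuous, nonnegative, and zero only on the diagonal. The set of couplings is weakly compact, so the infimum is attained. Hence $\nu=\widetilde\nu$, and the two points coincide by (3). Lemma 1(c,d) shows that this point is the maximizer, is log-concave, and attracts every orbit. □

**Proof of Part (i).** Take $V$ lower semicontinuous and set
$$V_n(x)=\inf_y\Big\{V(y)+\frac n2|x-y|^2\Big\}+\frac{|x|^2}n,\qquad g_n=e^{-V_n}.$$
Each $V_n$ is strictly convex with a Lipschitz gradient, and $V_n\to V$ pointwise. A bound $V\ge c|x|-C$ gives $V_n\ge c|x|-C-c^2/2$, so the $g_n$ have a common envelope.

By Part (iii), the maximizer $u^n$ for $g_n$ lies in $\mathbb L$. By Lemma 1(a), $Q_g(u^n)\to\Lambda(g)$. Apply the sweep for $g$ to these tuples. A subsequence of the images converges to a maximizer in $\mathbb L$. □

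**Proof of Part (ii).** We show that all maximizers give the same expectation to any test function $\psi\in C_c^\infty(\mathbb R^d)$. For $|t|\le1$ put
$$\ell(t)=\log\Lambda(ge^{-t\psi}),\qquad \ell_n(t)=\log\Lambda(g_ne^{-t\psi}).$$
Then $\ell_n(t)\to\ell(t)$. Let $\nu^{n,t}$ be the law of a maximizer for $g_ne^{-t\psi}$. By Lemma 1(b), $\nu^{n,t}\le Cg_n$ uniformly in $n$ and $t$. We first prove

$$\lim_{t\to0}\ \limsup_{n\to\infty}\ \big|E_{\nu^{n,t}}\psi-E_{\nu^{n,0}}\psi\big|=0. \tag{9}$$

For $t\ne0$, apply Proposition 1 to $V_n$ and $V_n+t\psi$. The first moments are uniformly bounded. So there is a coupling of $X\sim\nu^{n,0}$ and $\widetilde X\sim\nu^{n,t}$ with
$$E\langle\nabla V_n(X)-\nabla V_n(\widetilde X),X-\widetilde X\rangle\le C'|t|.$$
By convexity, the integrand is at least the nonnegative quantity $V_n(X)+V_n(\widetilde X)-2V_n((X+\widetilde X)/2)$.

Given $\varepsilon>0$, choose a compact convex set $K$ in the interior of the support of $g$ with $C\int_{K^c}g<\varepsilon$. The convex functions $V_n$ converge uniformly to $V$ on $K$. By strict convexity of $V$, there is $\eta>0$ such that, for large $n$, the last quantity is at least $\eta$ whenever $X,\widetilde X\in K$ and $|X-\widetilde X|\ge\varepsilon$. Hence, for large $n$,
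$$P(|X-\widetilde X|\ge\varepsilon)\le2\varepsilon+C'|t|/\eta.$$
Since $\psi$ is bounded and Lipschitz, (9) follows.

Now evaluate $Q_{g_n}$ at the maximizer for $g_ne^{-t\psi}$. Jensen's inequality gives $\ell_n(0)\ge\ell_n(t)+tE_{\nu^{n,t}}\psi$. Add the inequalities for $t$ and $-t$, and use (9), to obtain
$$\ell(t)+\ell(-t)-2\ell(0)\le o(t),\qquad t\downarrow0.$$

Let $\nu$ and $\widetilde\nu$ be the laws of any two maximizers for $g$. Jensen's inequality also gives
$$\ell(t)-\ell(0)\ge-tE_\nu\psi,\qquad \ell(-t)-\ell(0)\ge tE_{\widetilde\nu}\psi.$$
Thus $E_{\widetilde\nu}\psi\le E_\nu\psi$ for every $\psi$. This forces $\nu=\widetilde\nu$, and (3) completes the proof. □

Theorem 1 follows from Theorem 3 through (4). The choice $(m_1,m_2)=(4,2)$ concerns the $L_2\to L_4$ norm of the operator with kernel $g$. The choice $m_i\equiv2$ concerns the best rank-one approximation of $g$ in $L_2$.

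### 3.3. A Hypercontractive Inequality

**Corollary 1.** *Let the $m_i\ge2$ be integers. Suppose that a positive density $\nu$ satisfies $\nu=e^{-V}\prod_i\nu_i^{\tau_i}$, where $V$ is strictly convex, $\nabla V$ is Lipschitz and $e^{-V}$ is integrable. Then $\nu$ is log-concave, and for all $h_i\ge0$,*

$$E_\nu\prod_ih_i(X_i)\le\prod_i\|h_i\|_{L_{r_i}(\nu_i)}. \tag{10}$$

**Proof.** The tuple $u_i=\nu_i^{\tau_i}$ is stationary. By Theorem 3 it is log-concave and maximizes $Q$. Comparing it with the normalization of $(u_ih_i)$ gives (10). □

For a bivariate normal law with correlation $\rho$, the hypothesis reads $\rho^2<(r_1-1)(r_2-1)$. This is Nelson's sharp threshold [22].

## 4. Real Ratios

In this section $m>1$ is real, all blocks have the exponents $m,\tau,r$, and $p$ satisfies (A). Write $g=p^\beta=e^{-V}$. Rescaling both constants by $\beta$, we have $\lambda I\le D^2V\le LI$ with the same ratio $L/\lambda$.

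We use the following standard fact. If $F(x,y)$ has Hessian between $\lambda I$ and $LI$, and $w(y)$ is log-concave and not a.e. zero, then $-\log\int e^{-F(x,y)}w(y)\,dy$ obeys the same bounds. The lower bound is Prékopa's theorem. The upper bound holds because integrals of log-convex functions are log-convex.

Let $u\in\mathbb L$ be stationary, with law $\nu=e^{-U}$ and marginals $\nu_i=e^{-U_i}$. Up to constants, $U_i=-m\log G_iu$ and $U=V+\tau\sum_iU_i$. These functions are smooth, since (A) permits differentiation under the integral defining $G_iu$. The fact above gives

$$m\lambda I\le D^2U_i\le mLI,\qquad m\lambda I\le D^2U\le mLI. \tag{11}$$

Put $\sigma=\tau+\lambda/(2mL)$, so that $\tau<\sigma<1$. By (11),

$$D^2U-\sigma\bigoplus_iD^2U_i=D^2V-(\sigma-\tau)\bigoplus_iD^2U_i\ \ge\ \frac\lambda2I. \tag{12}$$

In Sections 4.1 and 4.2, expectations refer to this law $\nu$.

### 4.1. A Variance Inequality

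**Proposition 2.** *For $F\in L_2(\nu)$ and $\varphi_i\in L_2(\nu_i)$,*

$$\sigma\sum_i\operatorname{Var}E[F\mid X_i]\le\operatorname{Var}F,\qquad \operatorname{Var}\sum_i\varphi_i(X_i)\le\frac1\sigma\sum_i\operatorname{Var}\varphi_i(X_i). \tag{13}$$

**Proof.** Put $H=D^2U$ and $H_i=D^2U_i$. For a vector field $Y\in C_c^\infty$, let $\delta Y=\langle\nabla U,Y\rangle-\operatorname{div}Y$. Integration by parts gives

$$E[F\,\delta Y]=E\langle\nabla F,Y\rangle,\qquad E(\delta Y)^2=E\big[H(Y,Y)+\operatorname{tr}((DY)^2)\big]. \tag{14}$$

If $A$ is a smooth, bounded, positive definite matrix field, the functions $\delta(A\nabla\varphi)$ with $\varphi\in C_c^\infty$ are dense among the mean-zero functions of $L_2(\nu)$. Indeed, a function $F$ orthogonal to them is smooth by elliptic regularity and satisfies $\delta(A\nabla F)=0$. For standard cutoffs $\chi_n$,
$$E\,A\big(\nabla(\chi_nF),\nabla(\chi_nF)\big)=E\big[F^2A(\nabla\chi_n,\nabla\chi_n)\big]\to0,$$
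so $F$ is constant. The same facts hold for the marginal and conditional laws of $\nu$.

*Step 1.* We show that, for $F\in C_c^\infty$ and $\bar F=E[F\mid x_i]$,

$$H_i^{-1}(\nabla\bar F,\nabla\bar F)\le E\big[H^{-1}(\nabla F,\nabla F)\mid x_i\big]. \tag{15}$$

Fix $x_i$ and $e\in\mathbb R^{d_i}$. Let $E'$ and $\delta'$ refer to the conditional law of $x_{-i}$, and put $s=\partial_eU-E'\partial_eU$. Differentiation gives
$$\partial_e\bar F=E'\partial_eF-E'[Fs],\qquad H_i(e,e)=E'\partial_e^2U-E's^2.$$
Choose compactly supported gradient fields $v_n(x_{-i})$ with $\delta'v_n\to-s$ in $L_2$, and set $z_n=(e,v_n)$. Then $E'\langle\nabla F,z_n\rangle\to\partial_e\bar F$. Since $Dv_n$ is symmetric, (14) gives
$$E'H(z_n,z_n)\le E'\partial_e^2U+2E'[s\,\delta'v_n]+E'(\delta'v_n)^2\longrightarrow H_i(e,e).$$
By the Cauchy–Schwarz inequality, $(\partial_e\bar F)^2\le H_i(e,e)\,E'H^{-1}(\nabla F,\nabla F)$. This holds for every $e$, which proves (15).

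*Step 2.* By density, it suffices to prove the first inequality in (13) for $F=\delta Y$ with $Y=H^{-1}\nabla\varphi$ and $\varphi\in C_c^\infty$. Differentiating $HY=\nabla\varphi$ shows that $H\,DY=D^2\varphi-D^3U[Y]$ is symmetric. Hence (14) becomes
$$\operatorname{Var}F=E\operatorname{tr}(HM),\qquad M=YY^T+DY\,H^{-1}DY^T\ge0.$$

Let $\bar Y_i=E[Y_i\mid x_i]$. Testing against functions of $x_i$ shows that $E[F\mid x_i]=\langle\nabla U_i,\bar Y_i\rangle-\operatorname{div}\bar Y_i$. Every square matrix $J$ satisfies $\operatorname{tr}(J^2)\le\operatorname{tr}(H_iJH_i^{-1}J^T)$. Apply (14) to $\nu_i$, and then (15) to all linear combinations of the components of $Y_i$. This gives
$$\operatorname{Var}E[F\mid X_i]\le E\operatorname{tr}\Big[H_i\big(\bar Y_i\bar Y_i^T+D\bar Y_i\,H_i^{-1}D\bar Y_i^T\big)\Big]\le E\operatorname{tr}(H_iM_{ii}),$$
where $M_{ii}$ is the $i$th diagonal block of $M$. Summing over $i$ and using (12) proves the first inequality.

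For the second, take $F=\sum_i\varphi_i$. Then $\operatorname{Var}F=\sum_i\operatorname{Cov}(E[F\mid X_i],\varphi_i)$, and the claim follows from the Cauchy–Schwarz inequality and the first part. □

### 4.2. Local Optimality

Proposition 2 controls the second variation of $Q$. The next two bounds control the remainder. Here $\|h_i\|_t$ denotes the norm of $L_t(\nu_i)$.

**Lemma 2.** *There are $C<\infty$ and $s\in(1,2)$ such that*

$$E\prod_i|h_i|\le C\prod_i\|h_i\|_{1/\sigma},\qquad E|h_ih_j|\le C\|h_i\|_s\|h_j\|_s\quad(i\ne j). \tag{16}$$

**Proof.** By (12), the function $\nu/\prod_i\nu_i^\sigma$ has Gaussian decay. Hölder's inequality gives the first bound.

For the second, let $\nu_{ij}=e^{-U_{ij}}$ be the density of $z=(x_i,x_j)$. Its potential obeys the Hessian bounds in (11). Integrating the upper Taylor bound for $U_{ij}$ in the block $j$ gives
$$\nu_i(x_i)\ge c\,\nu_{ij}(z)\exp\big(|\nabla_jU_{ij}(z)|^2/(2mL)\big).$$
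Multiply this by the corresponding bound for $\nu_j$ and use strong convexity. We obtain $\nu_{ij}\le C(\nu_i\nu_j)^{1/2}e^{-c|z|^2}$. Since $U_i$ and $U_j$ grow at most quadratically, it follows that $\nu_{ij}\le C(\nu_i\nu_j)^{1/s}e^{-c|z|^2/2}$ for $s<2$ sufficiently close to 2. Hölder's inequality completes the proof. □

**Proposition 3.** *Every stationary point in $\mathbb L$ is a strict local maximizer of $Q$ on $\mathbb S$.*

**Proof.** Let $w\ne u$ be near $u$ in $\mathbb S$. Rescale $w_i/u_i$ to the form $1+\xi_i$ with $E\xi_i=0$. Then
$$\frac{Q(w)}{Q(u)}=\frac{E\prod_i(1+\xi_i)}{\prod_i\|1+\xi_i\|_r}.$$
Put $\theta(t)=(1+t)^r-1-rt$ for $t\ge-1$, and $N=\sum_iE\theta(\xi_i)$. Then $N>0$, and $N\to0$ as $w\to u$. The denominator is at least
$$(1+N)^{1/r}=1+N/r+O(N^2). \tag{17}$$

Since $1/\sigma<r$, we can fix $\eta,\kappa\in(0,1)$ such that

$$\tfrac12(1/\sigma-1)t^2\le\kappa\,\theta(t)/r\qquad\text{for }|t|\le\eta. \tag{18}$$

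For $|t|>\eta$ we have $\theta(t)\ge c|t|^r$. Write $\xi_i'=\xi_i1_{\{|\xi_i|\le\eta\}}$ and $\xi_i''=\xi_i-\xi_i'$. For $1\le q\le r$, these bounds give

$$E(\xi_i')^2=O(N),\qquad E|\xi_i''|^q=O(N),\qquad \|\xi_i\|_q=O\big(N^{1/\max(2,q)}\big). \tag{19}$$

Expand the numerator. The linear terms vanish.

*Products of two factors.* By Lemma 2, the form $E[h_ih_j]$ is bounded on $L_q\times L_q$ for $q=\min(s,1/\sigma)$, and $q<\min(2,r)$. By (19), $E\xi_i\xi_j=E\xi_i'\xi_j'+o(N)$. Also $E\xi_i'=-E\xi_i''=O(N)$. Thus (13) and (18) yield
$$\sum_{i<j}E\xi_i\xi_j\le\tfrac12(1/\sigma-1)\sum_iE(\xi_i')^2+o(N)\le\kappa N/r+o(N).$$

*Products of $l\ge3$ factors.* If $l\ge r$, use the first bound in (16), taking the unused functions equal to one. The expectation is $O(N^{l/\max(2,1/\sigma)})=o(N)$.

If $l<r$, the second bound in (16) gives $\|\xi_i\xi_j\|_{L_{l/2}(\nu)}\le C\|\xi_i\|_q\|\xi_j\|_q$ with $q=sl/2<l$. Apply Hölder's inequality with the other factors in $L_l$. The expectation is $O(N^b)$, where
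$$b=\frac2{\max(2,q)}+\frac{l-2}l>1.$$

The numerator is therefore at most $1+\kappa N/r+o(N)$. By (17), it is smaller than the denominator when $N$ is small. □

### 4.3. From Local Optimality to Uniqueness

**Proof of Theorem 2(i).** We use a mountain-pass argument inside $\mathbb L$. Suppose that $u\ne\tilde u$ are stationary points in $\mathbb L$. Let $\mathcal K$ be the family of compact connected subsets of $\mathbb L$ that contain both. It is nonempty, because the normalized geometric means $u_i^{1-t}\tilde u_i^{\,t}$ form a path in $\mathbb L$. Put
$$c=\sup_{K\in\mathcal K}\min_KQ>0,$$
and choose $K_n\in\mathcal K$ with $\min_{K_n}Q\to c$.

By Lemma 1, the sets $\Psi(K_n)$ belong to $\mathcal K$ and lie in a common compact set. A subsequence converges in the Hausdorff metric to some $K\in\mathcal K$ on which $Q\ge c$. Since $\Psi(K)\in\mathcal K$, some $w\in K$ satisfies
$$Q(\Psi w)\le c\le Q(w).$$
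Hence $w$ is stationary and $Q(w)=c$. By Proposition 3, $w$ is an isolated point of $K$. This is impossible, as $K$ is connected and has at least two points.

So $\mathbb L$ contains exactly one stationary point. By Lemma 1(c,d), every orbit in $\mathbb L$ converges to it. Along any other orbit $Q$ increases, strictly at the first step. The stationary point is therefore the unique maximizer over $\mathbb L$. □

**Proof of Theorem 2(ii).** For integer $m$ this follows from Theorem 1. Otherwise put $n=\lceil m\rceil$ and $\tau'=1-1/n>\tau$. Let $u$ be the stationary point in $\mathbb L$ and let $\nu$ be its law. Then
$$\nu\propto e^{-V'}\prod_i\nu_i^{\tau'},\qquad V'=V-(\tau'-\tau)\sum_iU_i.$$
By (11), the Hessian of $V'$ is bounded and is at least $[\lambda-(1-m/n)L]I>0$. Corollary 1, applied with the integer $n$, gives
$$E_\nu\prod_ih_i\le\prod_i\|h_i\|_{L_{1/\tau'}(\nu_i)}\le\prod_i\|h_i\|_{L_r(\nu_i)}.$$
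For nonzero $h_i\ge0$, the second inequality is strict unless every $h_i$ is constant. Taking $h_i=w_i/u_i$ shows that $Q(w)<Q(u)$ for every $w\in\mathbb S$ other than $u$.

Finally, $1-m/n<1/m$, so the hypothesis holds whenever $m\ge L/\lambda$. □

## 5. Statistical Applications

Uniqueness identifies the target of minimum relative $(\alpha,\beta)$-entropy estimation under a misspecified independence model. Write $f_{i,\alpha}=f_i^\alpha/\int f_i^\alpha$ for the escort density of $f_i$. In the notation of (4), it equals $u_i^r$.

**Corollary 2** (Consistency)**.** *Assume the conditions of Theorem 1(ii) or Theorem 2(ii), and let $f^*$ be the projection of $p$. Let the densities $p_n$ converge to $p$ in $L_\alpha$. Let $f^n\in\mathcal P$ minimize $\mathcal{RE}_{\alpha,\beta}(p_n,\cdot)$ up to an error $o(1)$. Then $f^n_{i,\alpha}\to f^*_{i,\alpha}$ in $L_1$ for each $i$.*

**Proof.** Hölder's inequality gives $\sup_{\mathbb S}|Q_{p_n^\beta}-Q_{p^\beta}|\le\|p_n^\beta-p^\beta\|_m\to0$. So the tuples $u^n$ form a maximizing sequence for $Q_{p^\beta}$. By Lemma 1(a), every weak limit point attains $\Lambda(p^\beta)$. It must then have unit norms and equal the unique maximizer. Weak convergence with convergence of norms is strong convergence in $L_r$. □

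The estimates $p_n$ need not be log-concave. Neither need the perturbed density in the next result, in which $W_2$ is the quadratic Wasserstein distance.

**Corollary 3** (Dimension-Free Stability)**.** *Let $\alpha/\beta\ge2$ be an integer. Let $p$ and $\tilde p$ be positive admissible densities with Lipschitz scores, and let $-\log p$ be $\lambda$-strongly convex. If $f^*$ is the projection of $p$ and $\tilde f$ is any solution of the estimating equations for $\tilde p$, then*

$$\sum_iW_2^2\big(f^*_{i,\alpha},\tilde f_{i,\alpha}\big)\le\lambda^{-2}\,\|\nabla\log p-\nabla\log\tilde p\|_\infty^2.$$

**Proof.** Let $b$ denote the supremum norm on the right. Apply Proposition 1 with $V=-\beta\log p$ and $\widetilde V=-\beta\log\tilde p$. For each $\varepsilon>0$ there is a coupling with
$$\lambda E|X-\widetilde X|^2\le b\,\big(E|X-\widetilde X|^2\big)^{1/2}+\varepsilon.$$
By (3), its blocks couple the escort densities. Let $\varepsilon\downarrow0$. □

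## 6. Conclusions

For the independence model, convexity of the transformed family can be replaced by log-concavity of the density being projected. For integer $\alpha/\beta$, strict log-concavity gives a unique projection among all products, in every dimension and with any number of blocks. For real ratios, condition (A) gives uniqueness and global convergence among log-concave products, and optimality among all products once $\alpha/\beta\ge L/\lambda$.

Two questions are not settled here. The first is whether the log-concave solution is optimal among all products at every non-integer ratio. Integrality enters our argument only through the tree, whose degrees must satisfy (6). Under (A), Proposition 3 shows that this solution is always a strict local optimum among all products. The second is whether strictness can be removed from Theorem 1(ii), for instance for the uniform density on a polytope. In that case we have proved only that some projection is log-concave.
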